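\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bd}{\mathbf d}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bh}{\mathbf h}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\title{Fast Rates for Neural Risk Limiting Dispatch in Power Networks:\\ Generalization Guarantees and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

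\begin{abstract}
Neural risk limiting dispatch (RLD) trains a neural network (NN) to turn day-ahead information into generation schedules. Its existing generalization guarantee decays as $M^{-1/2}$ in the sample size $M$. The usual route to faster rates requires curvature of the expected cost, which power networks can lack. This paper obtains faster rates on every DC network. We first show that, under log-concave net demand, the variance of the excess RLD loss is controlled by its mean. Consequently, an NN with $P$ weights and approximation gap $A$ has excess cost $\widetilde O(P/M+\sqrt{AP/M})$ with high probability. We then propose merged neural RLD, which combines two NNs through a convex dispatch problem. Given a log-concave forecast whose density is correct up to a constant factor, its excess cost is $\widetilde O(P/M)$ for every value of $A$. Both guarantees extend to arbitrary demand distributions through a defect parameter, and return to the exponent $1/2$ in the worst case. Lower bounds for one-hidden-layer NNs match the dependence on $M$, $P$, $A$, and the defect up to a logarithmic factor.
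\end{abstract}

\begin{IEEEkeywords}
Risk limiting dispatch, deep learning, stochastic programming, fast rates, log-concavity.
\end{IEEEkeywords}

\section{Introduction}

Wind and solar generation force system operators to schedule energy while the net demand is still uncertain. Risk limiting dispatch (RLD), introduced by Varaiya et al.~\cite{varaiya}, balances the cost of a schedule against the risk of having to correct it. Zhang et al.~\cite{zhang} treated transmission constraints under small forecast errors, and Qin et al.~\cite{qin} learned scalar dispatch decisions directly from data. Chen and Qin~\cite{chen} then proposed \emph{neural RLD}, which trains a norm-constrained neural network (NN) on the two-stage cost of a whole power network. Their main theorem states that, with probability at least $1-\delta$, the NN $\widehat\bh$ trained on $M$ samples has excess cost
\begin{equation}\label{eq:old}
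\Delta L(\widehat\bh)\le\frac{4(2W)^{K-1/2}C_\ell X+\sqrt{2\ln(2/\delta)}}{\sqrt M}.
\end{equation}
Here $K$ is the depth, $W$ bounds the weights, $X^2$ bounds the second moment of the features, and $C_\ell$ is a Lipschitz constant of the loss.

Under \eqref{eq:old}, halving the excess cost takes four times as much history. On a single bus one can do better. There RLD is a newsvendor problem, and a positive demand density makes the expected cost grow quadratically around its minimizer. This argument fails on a network. For example, if two buses with equal prices share a line that is never congested, the cost depends only on their total generation. Which directions have curvature depends on the congestion pattern, and that pattern changes with the features. It is therefore unclear \emph{whether neural RLD admits a faster rate that holds uniformly over power networks}.

Another difficulty is that the class of NNs is nonconvex and need not contain the optimal decision rule. Choosing between two very different NNs of nearly equal cost can incur an error of order $M^{-1/2}$, even on a single bus.

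\subsection{Contributions and paper organization}

We improve the exponent in \eqref{eq:old} and identify the limits of such an improvement. Below, $P$ is the number of weights, and $\widetilde O$ hides logarithms and scale constants that the theorems make explicit.
\begin{enumerate}
\item We prove that neural RLD has excess cost $\widetilde O(P/M+\sqrt{(A+\varepsilon)P/M})$ (Theorem~\ref{thm:erm}). Here $A$ is the approximation gap of the NN class, and $\varepsilon\in[0,1]$ measures how far the conditional demand is from being comparable to a log-concave law. Every distribution has such an $\varepsilon$, and conditionally Gaussian demand has $\varepsilon=0$. The constants do not involve the topology, the susceptances, or the line limits.
\item We propose \emph{merged neural RLD}, which uses a rough probabilistic forecast to eliminate $A$ (Theorem~\ref{thm:merge}). For $\varepsilon=0$, it competes with the best NN at the rate $\widetilde O(P/M)$, however misspecified the class may be.
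\item We show that each term in these bounds is necessary up to a logarithmic factor (Theorem~\ref{thm:lower}). Eliminating $A$ is impossible without side information such as the forecast, and also impossible for methods that return a member of the NN class (Proposition~\ref{prop:proper}).
\end{enumerate}
To our knowledge, these are the first guarantees faster than $M^{-1/2}$ for NN decision rules that hold on every power network without a curvature or nondegeneracy condition.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:case} applies them to three demand models, and Section~\ref{sec:end} concludes. The appendices contain the proofs.

\subsection{Other related literature}\label{sec:lit}

\subsubsection{Generalization of NNs and decision rules}
Golowich et al.~\cite{golowich} reduced the factor $2^K$ in norm-based bounds to $\sqrt K$, and Sellke~\cite{sellke} refined it further. These results improve the constant in front of $M^{-1/2}$. For the newsvendor problem, Han et al.~\cite{han} bounded the estimation error of NNs by $\widetilde O(M^{-1/2})$ with high probability and obtained sharper bounds in expectation. Fast rates for quantile regression are also known under lower bounds on the mass near the target quantile~\cite{steinwart,padilla}. All of these concern scalar outputs. For vector decisions, Hu et al.~\cite{hu} proved fast rates for linear programs with random objectives under a margin condition, whereas the randomness in RLD enters the constraints. The classical stability theory for solutions in the latter setting relies on strong convexity of the expected recourse~\cite{romisch}.

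\subsubsection{Fast rates and aggregation}
A bound on the second moment of the excess loss by its mean, called a Bernstein condition, is a standard route to fast rates~\cite{bartlett}. Our task in Theorem~\ref{thm:erm} is to establish this condition for RLD. For strongly convex losses, combining predictors is known to overcome misspecification~\cite{audibert,lecue,mendelson,kanade}. We borrow that strategy, together with the diversity reward of negative correlation learning~\cite{liu}. Since averaging two decisions may gain nothing under a piecewise linear loss, we replace the average by the solution of a robust dispatch problem. The minimax argument behind this step follows van Erven et al.~\cite{erven}.

\subsubsection{Variance inequalities in optimal transport}
Delalande and M\'erigot~\cite{delalande} bounded the variance of a difference of convex potentials through strong convexity of the Kantorovich functional. A version for compactly supported densities comparable to a log-concave one appears in~\cite[Theorem 2.1]{letrouit}. Related stability estimates now cover uniformly log-concave sources~\cite{manole} and, with weights, general log-concave sources~\cite{wang}. Proposition~\ref{prop:var} below is a midpoint variant of this principle, and the principle is due to these authors. We prove the form we need by localization~\cite{kls}, which handles unbounded and singular laws with a constant that depends only on a first moment.

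\section{Problem Formulation}\label{sec:model}

\subsection{Network risk limiting dispatch}

We use the model of~\cite{chen}. On a network with $N$ buses, the operator schedules $\bu\in\R^N$ at day-ahead prices $\bm\alpha$. After the net demand $\bd\in\R^N$ is revealed, shortfalls are covered at real-time prices $\bm\beta>\mathbf 0$, where $\mathbf 0\le\bm\alpha\le\bm\beta$. Eliminating the real-time adjustment from the DC power flow equations gives the RLD loss
\begin{equation}\label{eq:loss}
\ell(\bu,\bd)=\bm\alpha^\top\bu+\min_{\bm\theta:\ |\mathbf F\bm\theta|\le\mathbf f^{\max}}\bm\beta^\top(\bd-\bu+\mathbf B\bm\theta)_+ .
\end{equation}
The vectors $\mathbf B\bm\theta$ and $\mathbf F\bm\theta$ are the injections and line flows produced by the phase angles $\bm\theta$. The line limits satisfy $\mathbf f^{\max}\ge\mathbf 0$, and the network is lossless, so $\mathbf 1^\top\mathbf B=\mathbf 0$. We measure schedules and demands in the price-weighted norm $\|\bv\|=\sum_n\beta_n|v_n|$.

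\subsection{Data-driven dispatch with neural networks}

A decision rule $\bh$ maps features $\bx\in\R^p$ to a box $\cU\subset\R^N$ of diameter $\Gamma\in(0,\infty)$ in the norm $\|\cdot\|$. Let $\Pi$ be coordinatewise clipping to $\cU$, and let $\phi$ be the ReLU. For a fixed architecture with $P$ weights and hidden widths at most $J$, define
\begin{equation}
\cH=\big\{\bx\mapsto\Pi\big(\mathbf W^K\phi(\cdots\phi(\mathbf W^1\bx))\big):\ \text{every row of every $\mathbf W^k$ has Euclidean norm at most }W\big\}.
\end{equation}
We keep the two assumptions of~\cite{chen}:
\begin{itemize}
\item \textbf{A1}: The $M$ training pairs $(\bx,\bd)$ are independent draws from an unknown law $\mathcal Z$.
\item \textbf{A2}: $\E\|\bx\|_2^2\le X^2$ for some $X>0$.
\end{itemize}
Put
\[
\Lambda=W^KJ^{(K-1)/2},\qquad \Gamma_0=2\|\bm\beta\|_1\Lambda X .
\]
Before clipping, each output is at most $\Lambda\|\bx\|_2$ in absolute value.

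\begin{remark}[Role of the box]
The confidence term in \eqref{eq:old} is that of a normalized bounded loss. The box makes the range explicit, and it can represent generator limits. If $\|\bx\|_2\le X$ almost surely, the choice $\cU=[-\Lambda X,\Lambda X]^N$ gives $\Gamma=\Gamma_0$ and makes clipping inactive, so $\cH$ is exactly the class of~\cite{chen}. Corollary~\ref{cor:slow} treats the unclipped benchmark under \textbf{A2} alone.
\end{remark}

Write $\ell_\bh=\ell(\bh(\bx),\bd)-\ell(\mathbf 0,\bd)$ and $L(\bh)=\E\ell_\bh$. The subtraction cancels in all comparisons and avoids moment assumptions on $\bd$. Let $\E_M$ denote the average over the training set. The neural RLD rule, the best NN, and the excess cost are
\begin{equation}\label{eq:erm}
\widehat\bh\in\argmin_{\bh\in\cH}\E_M\ell_\bh,\qquad \bh^\star\in\argmin_{\bh\in\cH}L(\bh),\qquad \Delta L(\bh)=L(\bh)-L(\bh^\star).
\end{equation}
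Let $\bh^\circ$ minimize $L$ over all measurable $\cU$-valued rules. The \emph{approximation gap} is $A=L(\bh^\star)-L(\bh^\circ)$. All minimizers in this paper exist and can be chosen measurably, because each is obtained by minimizing a continuous function over a compact set, pointwise in $\bx$ where needed.

\subsection{Regularity of the net demand}

A probability law $\nu$ on $\R^N$ is \emph{log-concave} if it has a log-concave density on some affine subspace. Examples include point masses, all Gaussian laws, and uniform laws on convex bodies. Define its spread and, for $\rho\ge1$, its band by
\[
\kappa(\nu)=\inf_{\bz}\E_\nu\|\bd-\bz\|,\qquad \cB_\rho(\nu)=\{\text{probability laws }\mu:\ \nu/\rho\le\mu\le\rho\nu\}.
\]
Let $\cD(\bx)$ be the law of $\bd$ given $\bx$, and let $\TV(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. We describe $\mathcal Z$ by three numbers $(\rho,\kappa,\varepsilon)$:
\begin{itemize}
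\item \textbf{A3}: There are log-concave \emph{reference laws} $\nu_\bx$ with $\kappa(\nu_\bx)\le\kappa$, and laws $\mu_\bx\in\cB_\rho(\nu_\bx)$, both measurable in $\bx$, such that $\E\,\TV(\cD(\bx),\mu_\bx)\le\varepsilon$.
\end{itemize}
We call $\varepsilon$ the \emph{defect}. Condition \textbf{A3} excludes no distribution, since it always holds with $(\rho,\kappa,\varepsilon)=(1,0,1)$. Our bounds are expressed through
\begin{equation}\label{eq:Cr}
C=64\rho^2\kappa+\Gamma,\qquad r=\frac{P\ln(1+KM\Gamma_0/\Gamma)+\ln(3/\delta)}{M}.
\end{equation}

\section{Neural Risk Limiting Dispatch at Fast Rates}\label{sec:main}

We first control the variance of the RLD loss and derive the guarantee for neural RLD. We then introduce the merged method and close with lower bounds.

\subsection{Variance of the RLD loss}

Two distant schedules may have nearly the same expected cost. What matters for learning is how much their \emph{realized} costs differ. The next result bounds this fluctuation by the gain from averaging the two schedules.

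\begin{proposition}[Variance and convexity gap]\label{prop:var}
For every log-concave $\nu$ and all $\bu,\bu'\in\R^N$,
\begin{equation}
\Var_\nu\big[\ell(\bu,\bd)-\ell(\bu',\bd)\big]\le64\,\kappa(\nu)\,\E_\nu\Big[\ell(\bu,\bd)+\ell(\bu',\bd)-2\ell\Big(\frac{\bu+\bu'}2,\bd\Big)\Big].
\end{equation}
\end{proposition}

\begin{proposition}[Bernstein condition on every network]\label{prop:bern}
Let $\nu$ be log-concave with $\kappa(\nu)\le\kappa$, let $\mu'\in\cB_\rho(\nu)$, and let $\mu$ be any probability law. If $\bu_\mu$ minimizes the expected cost under $\mu$ over $\cU$, then for every $\bu\in\cU$ the function $g=\ell(\bu,\cdot)-\ell(\bu_\mu,\cdot)$ satisfies
\begin{equation}
\E_\mu g^2\le C\big(\E_\mu g+\Gamma\,\TV(\mu,\mu')\big).
\end{equation}
\end{proposition}

\emph{Proof}: Both propositions are proved in Appendix~\ref{app:var}.

\subsection{Generalization performance guarantee}

\begin{theorem}[Fast PAC bound for neural RLD]\label{thm:erm}
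Under \textbf{A1}--\textbf{A3}, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main1}
\Delta L(\widehat\bh)\le128\,Cr+32\sqrt{C(A+\Gamma\varepsilon)\,r}.
\end{equation}
\end{theorem}

\emph{Proof}: See Appendix~\ref{app:erm}, which also proves the two corollaries below.

Training uses neither the reference laws nor $(\rho,\kappa,\varepsilon)$, so the most favorable valid choice may be inserted in \eqref{eq:main1}. For a fixed box, the factor $W^K$ of \eqref{eq:old} enters only through a logarithm.

\begin{corollary}[Log-concave demand]\label{cor:lc}
Suppose that \textbf{A1} and \textbf{A2} hold and that each $\cD(\bx)$ is log-concave with spread at most $\kappa$. With probability at least $1-\delta$, for all $\eta>0$,
\[
L(\widehat\bh)-L(\bh^\circ)\le(1+\eta)A+(128+256/\eta)(64\kappa+\Gamma)\,r .
\]
In particular, $\Delta L(\widehat\bh)=O(\ln M/M)$ when $A=0$.
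\end{corollary}

\begin{corollary}[Arbitrary demand]\label{cor:slow}
Suppose that \textbf{A1} and \textbf{A2} hold and that $r_0=[P\ln(1+KM)+\ln(3/\delta)]/M\le1$. Take $\cU=[-U,U]^N$ with $U=\Lambda X/\sqrt{r_0}$. With probability at least $1-\delta$, the cost $L(\widehat\bh)$ exceeds that of the best \emph{unclipped} NN by at most $33\,\Gamma_0\sqrt{r_0}$.
\end{corollary}

Our bounds count weights. For very wide NNs and small $M$, a norm-based bound may be smaller, and any such bound continues to apply to $\widehat\bh$.

\subsection{Merged neural RLD}

For a fixed $A>0$, the second term of \eqref{eq:main1} eventually dominates. We now remove it, assuming that the operator knows $\nu_\bx$ and $(\rho,\kappa,\varepsilon)$. One may view $\nu_\bx$ as a rough forecast. Its density can be wrong by the factor $\rho$, and it need not improve as $M$ grows.

For two candidate schedules $\bu,\bu'\in\cU$, set
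\begin{equation}\label{eq:Phi}
\Phi(\bv,\bd)=\ell(\bv,\bd)-\frac{\ell(\bu,\bd)+\ell(\bu',\bd)}2+\frac{\big(\ell(\bu,\bd)-\ell(\bu',\bd)\big)^2}{4C}.
\end{equation}
Their \emph{merge} $\bm\psi_\bx(\bu,\bu')$ is the $\bv$-component of a solution of
\begin{equation}\label{eq:merge}
\min_{\bv\in\cU,\ |\tau|\le2\Gamma}\ \ \tau+\E_{\bd\sim\nu_\bx}\max\Big\{\rho\big(\Phi(\bv,\bd)-\tau\big),\ \frac{\Phi(\bv,\bd)-\tau}{\rho}\Big\}.
\end{equation}
Only the first term of \eqref{eq:Phi} depends on $\bv$, so \eqref{eq:merge} is a convex dispatch problem. After minimization over $\tau$, its objective is a weighted average of the mean and a conditional value-at-risk~\cite{rockafellar} of $\Phi$.

Let $\gamma=\min\{1/(4C),\sqrt{r/(C\Gamma\varepsilon)}\}$, where $r/0=\infty$. Merged neural RLD has three steps:
\begin{enumerate}
\item Train $\widehat\bh$ as in \eqref{eq:erm}.
\item Train a second NN, rewarding it for incurring different realized costs from the first:
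\begin{equation}\label{eq:second}
\check\bh\in\argmin_{\bh\in\cH}\E_M\big[\ell_\bh-\gamma(\ell_\bh-\ell_{\widehat\bh})^2\big].
\end{equation}
\item At a test input $\bx$, dispatch
\begin{equation}\label{eq:final}
\widetilde\bh(\bx)=(1-4C\gamma)\,\frac{\widehat\bh(\bx)+\check\bh(\bx)}2+4C\gamma\,\bm\psi_\bx\big(\widehat\bh(\bx),\check\bh(\bx)\big).
\end{equation}
\end{enumerate}
When $\varepsilon=0$, the dispatched schedule is the merge itself.

\begin{theorem}[Fast PAC bound under misspecification]\label{thm:merge}
Under \textbf{A1}--\textbf{A3}, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main2}
\Delta L(\widetilde\bh)\le48\,Cr+17\sqrt{C\Gamma\varepsilon\,r}.
\end{equation}
\end{theorem}

\emph{Proof}: See Appendix~\ref{app:merge}.

\begin{remark}[Other recourse models]
The proofs of Theorems~\ref{thm:erm} and~\ref{thm:merge} use only the properties in Lemma~\ref{lem:basic}. After the weights in $\|\cdot\|$ are enlarged, these properties hold for every finite, jointly convex, Lipschitz loss. Both theorems therefore cover two-stage linear programs with fixed complete recourse, finite recourse cost, and random right-hand side.
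\end{remark}

\subsection{Lower bounds}

\begin{theorem}[Necessity of each term]\label{thm:lower}
Consider any power network with $\bm\beta=b\mathbf 1$, $\bm\alpha=\bm\beta/2$, and $\cU=[-1,1]^N$. Let $\cH$ have one hidden layer of even width $J$, with $p\ge\max\{6,N\}$, $W=2(p+J)$, and $X=J$. Put $S=(p-3)J/2$, so that $S\ge P/8$. Let $M\ge S$ and $S/M\le q\le1$. For every method that maps the training set to a $\cU$-valued rule, the supremum of its expected excess cost over distributions satisfying \textbf{A2} is at least
\begin{enumerate}
\item[(a)] $\Gamma S/(2560M)$, even if $A=0$, each $\cD(\bx)$ is log-concave, and \textbf{A3} holds with a known reference and $(\rho,\kappa,\varepsilon)=(2,\Gamma/4,0)$;
\item[(b)] $(\Gamma/64)\sqrt{qS/M}$, even if $A=0$ and \textbf{A3} holds with a known reference and $(\rho,\kappa,\varepsilon)=(1,0,q)$;
\item[(c)] $(\Gamma/64)\sqrt{qS/M}$, even if $A\le\Gamma q/4$ and \textbf{A3} holds with unknown references and $(\rho,\kappa,\varepsilon)=(1,0,0)$.
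\end{enumerate}
\end{theorem}

In these cases $C\le65\Gamma$, and $r=O(P\ln(MP)/M)$ for fixed $\delta$. Hence (a)--(c) match \eqref{eq:main1}, and (a)--(b) match \eqref{eq:main2}, up to a logarithmic factor. We do not claim that the dependence on $\rho$, $\kappa$, or the depth is optimal.

The next result is an instance of the classical obstruction for nonconvex classes~\cite{lee}. It shows that Theorem~\ref{thm:merge} fails for $\widehat\bh$.

\begin{proposition}[Necessity of leaving the class]\label{prop:proper}
There is a single-bus problem, with a known reference and $\varepsilon=0$, on which every method with output in $\cH$ has worst-case expected excess cost at least $1/(64\sqrt M)$ for every $M$.
\end{proposition}

\emph{Proof}: Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower} and Proposition~\ref{prop:proper}.

\section{Case Study}\label{sec:case}

We verify \textbf{A3} analytically for three demand models. The power network is arbitrary in each of them.

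\subsection{Gaussian forecast errors}
Let $\cD(\bx)$ be Gaussian with an arbitrary unknown mean and covariance, and let the standard deviation at bus $n$ be at most $\sigma_n$. Corollary~\ref{cor:lc} applies with $\kappa=\sqrt{2/\pi}\sum_n\beta_n\sigma_n$. The errors need not be small, and the covariance may be singular. This includes the data in the experiments of~\cite{chen}, where $\bx\in[0,1]^p$ and the conditional covariance is $0.15^2\,\bm\Omega\operatorname{diag}(\bx)^2\bm\Omega^\top$ for a fixed matrix $\bm\Omega$.

\subsection{Densities bounded above and below}
Let every $\cD(\bx)$ be supported on a known convex body, with a density between $1/\rho$ and $\rho$ times the uniform one. The density may be multimodal and may depend on $\bx$ in any measurable way. With the uniform reference, \textbf{A3} holds with $\varepsilon=0$ and $\kappa$ equal to the diameter of the body. Theorem~\ref{thm:merge} gives $\Delta L(\widetilde\bh)=O(\ln M/M)$.

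\subsection{Arbitrary bounded demand with independent noise}
Let $\bd=\bd_0+\sigma\bm\omega$, where $\bd_0$ is bounded and depends arbitrarily on $\bx$, and $\bm\omega$ is independent of $(\bx,\bd_0)$. Assume that $\sigma>0$ and the bound $R$ below are known.

If $\bm\omega$ has density $2^{-N}e^{-\|\bm\omega\|_1}$ and $\|\bd_0\|_1\le R\sigma$, take the law of $\sigma\bm\omega$ as the reference. By the triangle inequality, \textbf{A3} holds with $(\rho,\kappa,\varepsilon)=(e^R,\sigma\|\bm\beta\|_1,0)$. Thus $\Delta L(\widetilde\bh)=O(\ln M/M)$.

If $\bm\omega$ is standard Gaussian and $\|\bd_0\|_2\le R\sigma$, let $M\ge2$ and $T=R+\sqrt N+\sqrt{2\ln M}$. Both $\cD(\bx)$ and the law of $\sigma\bm\omega$ give mass at least $1-1/M$ to the centered Euclidean ball of radius $\sigma T$. On this ball, their density ratio lies in $[e^{-RT-R^2/2},e^{RT}]$. Conditioning both laws on the ball verifies \textbf{A3} with
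\[
\rho=2e^{RT+R^2/2},\qquad\kappa=\sigma T\|\bm\beta\|_2,\qquad\varepsilon=1/M .
\]
Therefore $\Delta L(\widetilde\bh)\le M^{-1+o(1)}$. Any fixed amount of Gaussian noise thus raises the attainable exponent from $1/2$ to $1$. The constants grow at least exponentially in $R$, so for weak noise this is only an asymptotic statement.

\section{Conclusions}\label{sec:end}

The RLD loss satisfies a Bernstein condition on every power network when the net demand is comparable to a log-concave law. Neural RLD then learns at the rate $1/M$, up to a logarithm and a term involving the approximation gap. Given a rough forecast, merging two NNs removes that term. The lower bounds show that the rate $M^{-1/2}$ cannot be improved without regularity of the demand.

As in~\cite{chen}, our guarantees concern global solutions of the training problems. Analyzing gradient-based training, removing the logarithm, and testing the merged method numerically remain for future work.

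\appendices

\section{}\label{app:var}

\emph{Proof of Propositions~\ref{prop:var} and~\ref{prop:bern}}: We record the basic properties of the loss, prove an inequality on line segments, lift it to log-concave laws, and finally change the measure.

\subsubsection{Properties of the RLD loss}

\begin{lemma}\label{lem:basic}
The loss $\ell$ is finite and jointly convex. For each $\bv\in\R^N$ there are intervals $I(\bv)$ and $I'(\bv)\ni0$, both of length $\|\bv\|$, such that for all $\bu$ and $\bd$: i) the difference quotients of $t\mapsto\ell(\bu,\bd+t\bv)$ lie in $I(\bv)$, and ii) $\ell(\bu,\bd)-\ell(\bu+\bv,\bd)\in I'(\bv)$.
\end{lemma}

\begin{IEEEproof}
Write the minimum in \eqref{eq:loss} as $Q(\bd-\bu)$. It is finite because $\bm\theta=\mathbf 0$ is feasible and the objective is nonnegative. It is convex as a partial minimum of a convex function. Since $(y+v)_+\le y_++v_+$,
\[
Q(\bz+\bv)-Q(\bz)\in I(\bv):=[-\bm\beta^\top(-\bv)_+,\ \bm\beta^\top(\bv)_+].
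\]
This gives i), and it gives ii) with $I'(\bv)=I(\bv)-\bm\alpha^\top\bv$. The latter interval contains $0$ because $\mathbf 0\le\bm\alpha\le\bm\beta$.
\end{IEEEproof}

Fix $\bu,\bu'$, and put $\bar\bu=(\bu+\bu')/2$ and
\[
g=\ell(\bu,\cdot)-\ell(\bu',\cdot),\qquad G=\ell(\bu,\cdot)+\ell(\bu',\cdot)-2\ell(\bar\bu,\cdot).
\]
Both functions are continuous. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:ranges}
|g|\le\|\bu-\bu'\|,\qquad\sup g-\inf g\le\|\bu-\bu'\|,\qquad0\le G\le\|\bu-\bu'\|.
\end{equation}

\subsubsection{An inequality on segments}

\begin{lemma}\label{lem:seg}
Let $a,b,c:[0,1]\to\R$ be continuous. Suppose that $a$ and $b$ are convex with difference quotients in $[\lambda_0,\lambda_1]$, and that $2c((s+t)/2)\le a(s)+b(t)$ for all $s,t\in[0,1]$. Then
\[
\big[(a-b)(1)-(a-b)(0)\big]^2\le4(\lambda_1-\lambda_0)\int_0^1(a+b-2c)(z)\,dz .
\]
\end{lemma}

\begin{IEEEproof}
All integrals in $\lambda$ run over $[\lambda_0,\lambda_1]$. Let $s_\lambda$ and $t_\lambda$ be the Lebesgue measures of $\{a'\le\lambda\}$ and $\{b'\le\lambda\}$. Both are nondecreasing in $\lambda$. Monotonicity of $a'$ and $b'$ gives
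\[
a(s)=a(0)+\lambda_0s+\int(s-s_\lambda)_+\,d\lambda,\qquad b(t)=b(0)+\lambda_0t+\int(t-t_\lambda)_+\,d\lambda .
\]
The points $(s_\lambda,t_\lambda)$, together with $(0,0)$ and $(1,1)$, form a chain in the coordinatewise order. Fix $z\in[0,1]$. Let $\mathbf p^-$ be the supremum of the chain points with coordinate sum at most $2z$, and let $\mathbf p^+$ be the infimum of those with sum at least $2z$. Then $\mathbf p^-\le\mathbf p^+$, and their coordinate sums enclose $2z$. The segment joining them therefore contains a point $(s,t)$ with $s+t=2z$ that is comparable with every point of the chain.

For every $\lambda$, the numbers $s-s_\lambda$ and $t-t_\lambda$ are thus both nonnegative or both nonpositive. Hence $(s-s_\lambda)_++(t-t_\lambda)_+=(2z-s_\lambda-t_\lambda)_+$. Using $2c(z)\le a(s)+b(t)$, we obtain
\[
(a+b-2c)(z)\ge\int\big[(z-s_\lambda)_++(z-t_\lambda)_+-(2z-s_\lambda-t_\lambda)_+\big]\,d\lambda .
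\]
As a function of $z$, the bracket is a tent with slopes $\pm1$ supported between $s_\lambda$ and $t_\lambda$. Its integral is $(s_\lambda-t_\lambda)^2/4$. On the other hand, $(a-b)(1)-(a-b)(0)=\int(t_\lambda-s_\lambda)\,d\lambda$. The Cauchy--Schwarz inequality finishes the proof.
\end{IEEEproof}

Let $\bz(t)$ parametrize a line with unit speed in $\|\cdot\|$, and let $s<t$. Apply Lemma~\ref{lem:seg} to the restrictions of $\ell(\bu,\cdot)$, $\ell(\bu',\cdot)$, and $\ell(\bar\bu,\cdot)$ to the segment $[\bz(s),\bz(t)]$, rescaled to $[0,1]$. By Lemma~\ref{lem:basic}, the hypotheses hold with $\lambda_1-\lambda_0=t-s$. Thus
\begin{equation}\label{eq:seg}
\big[g(\bz(t))-g(\bz(s))\big]^2\le4\int_s^tG(\bz(y))\,dy .
\end{equation}

\subsubsection{Localization}
An \emph{exponential needle} is a probability law on a line segment whose density is the exponential of an affine function.

\begin{lemma}[{Kannan, Lov\'asz, and Simonovits~\cite[Theorem 2.7]{kls}}]\label{lem:kls}
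Let $f_1,\dots,f_4$ be continuous and nonnegative on $\R^n$. If $\E_\pi f_1\,\E_\pi f_2\le\E_\pi f_3\,\E_\pi f_4$ for every exponential needle $\pi$, then the same inequality holds for every compactly supported log-concave density $\pi$ on $\R^n$.
\end{lemma}

By restriction to balls and monotone convergence, the conclusion extends to all log-concave densities. By working in the affine hull of the support, it extends to all log-concave laws.

Consider a needle $\pi$ with unit-speed parametrization $\bz(t)$, $t\in[0,T]$, density $f$, and distribution function $F$. Since $f$ is an affine function of $F$,
\[
f=f(0)(1-F)+f(T)F\ge f_{\max}F(1-F).
\]
Integrating \eqref{eq:seg} against $f(s)f(t)$ over $s<t$ gives
\[
\Var_\pi g\le4\int_0^TG(\bz(y))F(y)(1-F(y))\,dy\le\frac{4\,\E_\pi G}{f_{\max}} .
\]
For any $\bz_0\in\R^N$, the set $\{t:\|\bz(t)-\bz_0\|\le y\}$ has length at most $2y$. Therefore $\E_\pi\|\bd-\bz_0\|\ge\int_0^\infty(1-2yf_{\max})_+\,dy=1/(4f_{\max})$, and
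\begin{equation}\label{eq:needle}
\Var_\pi g\le16\,\E_\pi\|\bd-\bz_0\|\ \E_\pi G .
\end{equation}

Let $m$ be a median of $g$ under $\nu$, and let $\eta>0$. Set
\[
f_1=\min\{1,(1-(g-m)/\eta)_+\},\quad f_2=(g-m-\eta)_+^2,\quad f_3=16\|\cdot-\bz_0\|,\quad f_4=G .
\]
Then $f_1(\bd)f_2(\bd')\le(g(\bd')-g(\bd))_+^2$. For independent $\bd,\bd'\sim\pi$, the right side has mean $\Var_\pi g$. So \eqref{eq:needle} verifies the hypothesis of Lemma~\ref{lem:kls}. Since $\E_\nu f_1\ge1/2$, letting $\eta\downarrow0$ and optimizing over $\bz_0$ yields
\[
\E_\nu(g-m)_+^2\le32\,\kappa(\nu)\,\E_\nu G .
\]
Exchanging $\bu$ and $\bu'$ gives the same bound for $(m-g)_+^2$. Adding the two bounds proves Proposition~\ref{prop:var}.

\subsubsection{Change of measure}
Take $\bu'=\bu_\mu$, and put $\epsilon=\TV(\mu,\mu')$. By \eqref{eq:ranges}, both $(g-\E_\nu g)^2/\Gamma^2$ and $G/\Gamma$ take values in $[0,1]$. Using $\mu'\le\rho\nu$, Proposition~\ref{prop:var}, and $\nu\le\rho\mu'$ in turn,
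\begin{align*}
\Var_\mu g&\le\E_\mu(g-\E_\nu g)^2\le\rho\Var_\nu g+\Gamma^2\epsilon\\
&\le64\rho^2\kappa\,\E_{\mu'}G+\Gamma^2\epsilon\le64\rho^2\kappa(\E_\mu G+\Gamma\epsilon)+\Gamma^2\epsilon .
\end{align*}
Since $\bar\bu\in\cU$, the optimality of $\bu_\mu$ gives $\E_\mu G\le\E_\mu g$. Also $0\le\E_\mu g\le\Gamma$, so $(\E_\mu g)^2\le\Gamma\,\E_\mu g$. Adding this to the variance bound proves Proposition~\ref{prop:bern}.

\section{}\label{app:erm}

\emph{Proof of Theorem~\ref{thm:erm}}: We combine Proposition~\ref{prop:bern} with a standard covering argument. Throughout, $\E$ applied to a trained rule integrates over a fresh pair $(\bx,\bd)$ with the training set held fixed.

\setcounter{subsubsection}{0}
\subsubsection{Uniform deviations}

\begin{lemma}\label{lem:dev}
Assume \textbf{A1} and \textbf{A2}, and fix $0<\gamma\le1/(4\Gamma)$. With probability at least $1-\delta$, every difference $Y=\ell_\bh-\ell_{\bh'}$ with $\bh,\bh'\in\cH$ satisfies
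\begin{align}
\E Y&\le\E_M[Y+\gamma Y^2/2]+8r/\gamma,\label{eq:dev1}\\
\E[Y-2\gamma Y^2]&\le\E_M[Y-\gamma Y^2]+8r/\gamma .\label{eq:dev2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Put $\eta=2\Gamma/(KM\Gamma_0)$. A Euclidean ball of radius $W$ in $\R^j$ contains an $\eta W$-net of size at most $(1+2/\eta)^j$. Rounding each weight row to such a net produces a subset $\cH_0\subset\cH$ of size $n_0\le(1+KM\Gamma_0/\Gamma)^P$.

Each hidden-layer matrix has operator norm at most $\sqrt JW$. Rounding the layers one at a time therefore changes each output by at most $K\eta\Lambda\|\bx\|_2$ in total. By Lemma~\ref{lem:basic}, the loss changes by at most
\[
D(\bx)=\Gamma\min\{1,\|\bx\|_2/(MX)\}.
\]
By \textbf{A2}, $\E D\le\Gamma/M$. Since $e^y\le1+2y$ on $[0,1]$, we have $\E e^{D/\Gamma}\le e^{2/M}$. Markov's inequality shows that, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:round}
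\E D+\E_MD\le\Gamma\,\frac{3+\ln(3/\delta)}M\le4\Gamma r .
\end{equation}

Now fix a pair in $\cH_0$ and put $\lambda=\gamma/2$. Recall that $|Y|\le\Gamma$. The inequality $e^{-y-y^2}\le1-y$ for $|y|\le1/2$ gives
\[
\E\exp\big(-\lambda(Y+\gamma Y^2/2)\big)\le\exp(-\lambda\E Y).
\]
Next, $T=Y-\gamma Y^2$ satisfies $|T|\le5|Y|/4$, so $\lambda T^2\le\gamma Y^2$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives
\[
\E\exp(-\lambda T)\le\exp\big(-\lambda\E[Y-2\gamma Y^2]\big).
\]
Apply Markov's inequality to the products over the $M$ samples, and take a union bound over both inequalities and all $n_0^2$ pairs. With probability at least $1-2\delta/3$, \eqref{eq:dev1} and \eqref{eq:dev2} hold on $\cH_0$ with remainder $\ln(3n_0^2/\delta)/(\lambda M)\le4r/\gamma$.

For a general pair, rounding changes $Y$ by at most $2D$. The four functions of $Y$ in \eqref{eq:dev1}--\eqref{eq:dev2} are $2$-Lipschitz on $[-\Gamma,\Gamma]$. By \eqref{eq:round}, the additional error is at most $4(\E D+\E_MD)\le16\Gamma r\le4r/\gamma$.
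\end{IEEEproof}

\subsubsection{Bound on the excess cost}
Let $Z=\ell_{\widehat\bh}-\ell_{\bh^\star}$, $\Delta=\E Z\ge0$, and $A'=A+\Gamma\varepsilon$. Since $\E_MZ\le0$, inequality \eqref{eq:dev2} gives
\begin{equation}\label{eq:basicerm}
\Delta\le2\gamma\,\E Z^2+8r/\gamma .
\end{equation}
Apply Proposition~\ref{prop:bern} with $\mu=\cD(\bx)$, $\mu'=\mu_\bx$, and $\bu_\mu=\bh^\circ(\bx)$, and integrate over $\bx$. Every $\bh\in\cH$ then satisfies
\[
\E(\ell_\bh-\ell_{\bh^\circ})^2\le C\big(\Delta L(\bh)+A'\big).
\]
Using this for $\widehat\bh$ and $\bh^\star$ gives $\E Z^2\le2C(\Delta+2A')$. For $\gamma\le1/(8C)$, inequality \eqref{eq:basicerm} therefore implies $\Delta\le16\gamma CA'+16r/\gamma$. The deterministic choice $\gamma=\min\{1/(8C),\sqrt{r/(CA')}\}$ proves \eqref{eq:main1}.

\subsubsection{Proof of the corollaries}
For Corollary~\ref{cor:lc}, take $\nu_\bx=\mu_\bx=\cD(\bx)$, $\rho=1$, and $\varepsilon=0$, and use $32\sqrt{CAr}\le\eta A+256Cr/\eta$.

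In Corollary~\ref{cor:slow}, $\Gamma=\Gamma_0/\sqrt{r_0}$ and $r\le r_0$. Moreover $|Z|\le\Gamma_0\|\bx\|_2/X$, so $\E Z^2\le\Gamma_0^2$. With $\gamma=1/(4\Gamma)$, inequality \eqref{eq:basicerm} gives $\Delta\le32.5\,\Gamma_0\sqrt{r_0}$. Since $(y-U)_+\le y^2/(4U)$, clipping changes the cost of any NN by at most $\|\bm\beta\|_1\E(\Lambda\|\bx\|_2-U)_+\le\Gamma_0\sqrt{r_0}/8$. Adding the two errors completes the proof.

\section{}\label{app:merge}

\emph{Proof of Theorem~\ref{thm:merge}}: We show that merging gains a quadratic term, and that this gain pays for the sampling error.

\setcounter{subsubsection}{0}
\subsubsection{Gain from merging}
Fix $\bx$ and $\bu,\bu'\in\cU$, and write $\cB=\cB_\rho(\nu_\bx)$. For $\mu\in\cB$, let $g=\ell(\bu,\cdot)-\ell(\bu_\mu,\cdot)$ and $g'=\ell(\bu',\cdot)-\ell(\bu_\mu,\cdot)$. Proposition~\ref{prop:bern} with $\mu'=\mu$ gives
\[
\E_\mu\Phi(\bu_\mu,\bd)\le-\frac{\E_\mu g+\E_\mu g'}2+\frac{\E_\mu g^2+\E_\mu (g')^2}{2C}\le0 .
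\]
The function $\E_\mu\Phi(\bv,\bd)$ is continuous and convex in $\bv$ on the compact convex set $\cU$, and affine in $\mu$ on the convex set $\cB$. Under these conditions, Fan's minimax theorem~\cite{fan} allows the minimum and supremum to be exchanged. Hence
\begin{equation}\label{eq:minimax}
\min_{\bv\in\cU}\sup_{\mu\in\cB}\E_\mu\Phi(\bv,\bd)\le0 .
\end{equation}

We next identify this problem with \eqref{eq:merge}. Each $\mu\in\cB$ has a density $w\in[1/\rho,\rho]$ with respect to $\nu_\bx$. So $\E_\mu\Phi=\tau+\E_{\nu_\bx}[w(\Phi-\tau)]$ is at most the objective of \eqref{eq:merge} for every $\tau$. For equality, choose $\tau$ such that
\[
\nu_\bx(\Phi>\tau)\le\frac1{\rho+1}\le\nu_\bx(\Phi\ge\tau).
\]
Then $|\tau|\le\sup|\Phi|\le5\Gamma/4$. Set $w=\rho$ on $\{\Phi>\tau\}$ and $w=1/\rho$ on $\{\Phi<\tau\}$. The choice of $\tau$ allows a constant value in $[1/\rho,\rho]$ on $\{\Phi=\tau\}$ for which $w$ integrates to one, and this $w$ gives equality. Thus $\bm\psi=\bm\psi_\bx(\bu,\bu')$ attains the minimum in \eqref{eq:minimax}.

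In particular, $\E_{\mu_\bx}\Phi(\bm\psi,\bd)\le0$. By \eqref{eq:ranges} and $C\ge\Gamma$, the range of $\Phi(\bm\psi,\cdot)$ has length at most $5\Gamma/4$. Therefore
\begin{equation}\label{eq:PhiTV}
\E_{\cD(\bx)}\Phi(\bm\psi,\bd)\le\tfrac54\,\Gamma\,\TV(\cD(\bx),\mu_\bx).
\end{equation}
Now take $\bu=\widehat\bh(\bx)$, $\bu'=\check\bh(\bx)$, and $Y=\ell_{\check\bh}-\ell_{\widehat\bh}$. Since $4C\gamma\le1$, convexity and \eqref{eq:final} give the pointwise bound
\[
\ell_{\widetilde\bh}\le\tfrac12(\ell_{\widehat\bh}+\ell_{\check\bh})-\gamma Y^2+4C\gamma\,\Phi(\bm\psi,\bd).
\]
Taking expectations and using \eqref{eq:PhiTV},
\begin{equation}\label{eq:gain}
L(\widetilde\bh)\le\tfrac12\big(L(\widehat\bh)+L(\check\bh)\big)-\gamma\,\E Y^2+5\gamma C\Gamma\varepsilon .
\end{equation}

\subsubsection{Bound on the excess cost}
Let $Z=\ell_{\widehat\bh}-\ell_{\bh^\star}$, and work on the event of Lemma~\ref{lem:dev}. Applying \eqref{eq:dev2} to $Y$ and \eqref{eq:dev1} to $Z$, we obtain from \eqref{eq:gain}
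\begin{align*}
2\Delta L(\widetilde\bh)&\le\E[Y-2\gamma Y^2]+2\E Z+10\gamma C\Gamma\varepsilon\\
&\le\E_M[Y+Z-\gamma Y^2+\gamma Z^2]+\E_MZ+24r/\gamma+10\gamma C\Gamma\varepsilon .
\end{align*}
The first empirical average is the objective of \eqref{eq:second} at $\check\bh$ minus its value at $\bh^\star$, so it is nonpositive. The second is nonpositive by \eqref{eq:erm}. Hence $\Delta L(\widetilde\bh)\le12r/\gamma+5\gamma C\Gamma\varepsilon$. Substituting the value of $\gamma$ proves \eqref{eq:main2}.

\section{}\label{app:lower}

\emph{Proof of Theorem~\ref{thm:lower}}: We embed $S$ scalar problems in the dispatch problem and use Assouad's method~\cite{tsybakov}.

\setcounter{subsubsection}{0}
\subsubsection{Reduction to scalar problems}
Let $\bd=t\mathbf 1$, and let $v=\mathbf 1^\top\bu/N$ be the average schedule. Since $\mathbf 1^\top\mathbf B=\mathbf 0$ and $\Gamma=2bN$,
\begin{equation}\label{eq:scalar}
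\ell(\bu,t\mathbf 1)\ge\frac{bN}2v+bN(t-v)_+=\frac\Gamma4\big(t+|t-v|\big),
\end{equation}
with equality for $\bu=v\mathbf 1$.

A \emph{site} is a pair $a=(i,j)$ with $1\le i\le p-3$ and $1\le j\le J/2$. Its inputs are $\bx_a(y)=(\mathbf e_i,j,1,y)$ for $y\in[0,1]$, where $\mathbf e_i$ is a standard basis vector of $\R^{p-3}$. These inputs have Euclidean norm at most $J$.

Given values $v_{ij}\in[-1,1]$, put $v_{i0}=0$ and $w_{ki}=v_{ik}-v_{i,k-1}\in[-2,2]$. Then
\[
\sum_{k=1}^{J/2}\Big[\phi\big(w_{ki}+4(j-k)+2\big)-\phi\big(4(j-k)+2\big)\Big]=\sum_{k\le j}w_{ki}=v_{ij}.
\]
The left side is computed from $\bx_a(y)$ by $J$ hidden neurons, whose weight rows have squared norm at most $4(p-3)+16+4J^2\le W^2$. The output row has norm $\sqrt J\le W$, and we repeat it at every bus. Thus $\cH$ contains a rule with $\bh(\bx_a(y))=v_a\mathbf 1$ for all $a$ and $y$, and with $\bh(\mathbf 0)=\mathbf 0$.

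\subsubsection{A family of distributions}
Let $\pi_0$ be a symmetric law on $[-1,1]$, let $\zeta=\frac14\sqrt{S/(qM)}\le\frac14$, and put $\pi_{\pm1}(dt)=(1\pm\zeta t)\pi_0(dt)$. Fix an integer $n\ge1$. For $\bm\xi\in\{\pm1\}^S$, define $\mathcal Z_{\bm\xi}$ as follows. With probability $1-q$, set $(\bx,\bd)=(\mathbf 0,\mathbf 0)$. Otherwise, draw a site $a$ and a number $y\in\{1/n,\dots,1\}$ uniformly and independently, draw $t\sim\pi_{\xi_a}$, and set $(\bx,\bd)=(\bx_a(y),t\mathbf 1)$.

By the previous step, some $\bh_{\bm\xi}\in\cH$ is optimal among all rules, so $A=0$. The Kullback--Leibler divergence between $\pi_{+1}$ and $\pi_{-1}$ is at most their $\chi^2$-divergence, which is at most $8\zeta^2$. If two sign vectors differ at one site, their training-set laws therefore have divergence at most $8\zeta^2Mq/S=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

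It follows that, for uniform $\bm\xi$ and any method, the average schedule $v$ at $\bx_a(y)$ satisfies $\xi_av\le0$ with probability at least $1/4$. Suppose that $\xi_av\le0$ forces $\E_{\pi_{\xi_a}}|t-v|$ to exceed its minimum by at least $\chi$. Then \eqref{eq:scalar} shows that the expected excess cost, averaged over $\bm\xi$, is at least
\begin{equation}\label{eq:assouad}
\Gamma q\chi/16 .
\end{equation}

\subsubsection{The three cases}
For (a), take $q=1$ and $\pi_0$ uniform on $[-1,1]$. The conditional laws are log-concave and lie in the band $\cB_2$ of the uniform law on $\{t\mathbf 1:|t|\le1\}$, whose spread is at most $\Gamma/4$. For $|v|\le1$ and $\xi=\pm1$, direct integration gives
\[
\E_{\pi_\xi}|t-v|=\frac{1+v^2}2-\frac{\zeta\xi}2\Big(v-\frac{v^3}3\Big).
\]
This is at least $1/2$ if $\xi v\le0$, and at most $1/2-\zeta^2/10$ at $v=\xi\zeta/2$. Inserting $\chi=\zeta^2/10$ in \eqref{eq:assouad} proves (a).

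For (b), take $\pi_0$ uniform on $\{\pm1\}$. With the point mass at $\mathbf 0$ as the reference, the defect is $q$. Since $\E_{\pi_\xi}|t-v|=1-\zeta\xi v$, we may take $\chi=\zeta$, which proves (b).

For (c), modify the construction of (b) by drawing independent labels $t_{a,y}\sim\pi_{\xi_a}$ once, before any data are generated. Given these labels, $\bd$ is a function of $\bx$, so \textbf{A3} holds with $(1,0,0)$. The zero NN shows that $A\le\Gamma q/4$. The excess cost of a rule $\bh$ is at least $\E[\ell_\bh-\ell_{\bh_{\bm\xi}}]$, and the integrand is bounded by $\Gamma$ in absolute value. Average over $\bm\xi$ and the labels. The $M$ training pairs and one test pair can be coupled to agree with those in (b) unless some value of $y$ repeats, which has probability at most $(M+1)^2/n$. The averaged excess cost is therefore at least the bound in (b) minus $2\Gamma(M+1)^2/n$. Letting $n\to\infty$ proves (c).

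\medskip
\emph{Proof of Proposition~\ref{prop:proper}}: Take one bus with $\alpha=1$ and $\beta=2$, so that $\ell(u,d)=d+|d-u|$. Let $\cU=[-1,1]$ and $\cH=\{x\mapsto w_2\phi(w_1x):|w_1|,|w_2|\le1\}$. Let $d$ be uniform on $[0,1]$ and independent of $x\in\{\pm1\}$, and use its law as the reference. Let $x=\xi$ with probability $(1+\zeta)/2$, where $\xi\in\{\pm1\}$ is unknown and $\zeta=1/(4\sqrt M)$.

Every member of $\cH$ vanishes at $+1$ or at $-1$. At either input, the best schedule saves $1/4$ relative to the zero schedule. Hence a rule with $h(\xi)=0$ has excess cost at least $\zeta/4$. As above, the two training-set laws are within total variation distance $1/2$. For one value of $\xi$, the method therefore returns such a rule with probability at least $1/4$. Its expected excess cost is at least $\zeta/16=1/(64\sqrt M)$.

\end{document}
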